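# Extremal abundance of simple orbits in the Laplacian spectra of homogeneous random geometric graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vertices with identical neighborhoods produce a third of the Laplacian spectrum of a random geometric graph (RGG) of large mean degree on the circle. We ask whether another geometry can produce more. We consider Poisson vertices on any compact connected homogeneous manifold, joined by any invariant connection function of edge density at most 1/2. The expected fraction of eigenvalues due to Type-I orbits is shown to exceed its value on the circle by less than 1/144, and by at most an exponentially small amount at large mean degree. For Type-II orbits every peak at a positive integer is bounded. For edge density at most 1/3, one antipodal graph attains all of these bounds, and their sum tends to one third. Finally, when a nontrivial geometry is fixed and the number of vertices grows, the expected fraction due to symmetries of bounded size tends to zero or to one of 1/3, 1/5, 1/7, ….

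---

Symmetric motifs connect the structure of a network to its dynamics. They carry localized eigenvectors, and their eigenvalues can be removed by passing to a quotient graph [1]. Spatial networks are rich in such motifs [2,3]. Nyberg, Gross and Bassler [3] found that the simplest ones produce a third of the Laplacian spectrum of an RGG of large mean degree on the circle. Later work has examined their dependence on radius and dimension [4] and their effect on localization [5]. Adjacent vertices with identical neighborhoods have also been counted at fixed radius on tori, where their mean number stays bounded in two dimensions and, for cubic neighborhoods, they disappear in higher dimensions [6]. These studies concern balls or similar neighborhoods in flat space. They leave open whether curvature, another neighborhood shape, or a soft connection function [7] could give a larger fraction. Here we prove bounds that are uniform over all of these choices in a connected homogeneous space. The reason that the circle is extremal at large degree turns out to be the sumset inequality of Kneser and Kemperman [8].

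Let $X$ be a manifold of positive dimension on which a compact connected Lie group $G$ acts smoothly and transitively. Tori, spheres, projective spaces and rotation groups are examples. Normalize the invariant measure $dx$ to have total mass $N$, and let the vertices be a Poisson process of unit intensity. Vertices at $x$ and $y$ are connected independently with probability $W(x,y)$, where $W$ is measurable and
$$W(x,y)=W(y,x)=W(gx,gy)\qquad\text{for all } g\in G.$$
We call this a *homogeneous RGG*. The function $W$ need not be continuous or decrease with distance. We write the mean degree as $2z=\int W(x,y)\,dy$, so the edge density is $2z/N$. The model of Ref. [3] is the circle of circumference $N$ with connection range $z$. Ensemble averages are denoted by $\langle\cdot\rangle$.

The *open neighborhood* of a vertex is its set of neighbors, and its *closed neighborhood* also includes the vertex itself. In the terminology of Ref. [3], a *Type-I orbit* is a maximal set of vertices with the same closed neighborhood, and a *Type-II orbit* is a maximal set with the same open neighborhood. Both are called *simple*. A simple orbit of $n$ vertices produces $n-1$ Laplacian eigenvalues, each equal to the size of the neighborhood that defines it. Let $T_1$ be the expected number of eigenvalues due to Type-I orbits, and let $E_2(k)$ be the expected number of eigenvalues $\lambda=k$ due to Type-II orbits.

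Our first result is that *every homogeneous RGG with $0<z\le N/4$ satisfies*
$$\frac{T_1}{N}\le\frac13\left(1-e^{-3z}\right)+\frac23e^{-3z}(\sinh z-z).\tag{1}$$
The first term is exactly the value on the circle, being the Poisson average of the formula of Ref. [3]. The second is $O(z^3)$ for small $z$, at most $e^{-2z}/3$, and always below $1/144$. Thus the fraction $1/3$ cannot be improved as $z\to\infty$, even if the space and the connection function change with $N$.

Our second result is that, *under the same assumptions, for every $k\ge1$,*
$$\frac{E_2(k)}{N}\le\int_0^{2z}e^{-2z-2s}\,\frac{(2z-s)^k}{k!}\,ds.\tag{2}$$
*If $z\le N/6$, equality holds for all $k$ on the circle when each vertex is connected to those within distance $z$ of its antipode.* Summing over $k$ gives
$$\frac1N\sum_{k\ge1}E_2(k)\le\frac13-\frac12e^{-2z}+\frac16e^{-6z}<\frac13 .\tag{3}$$
Type-II orbits are negligible at large degree in the usual 1d RGG. In the antipodal graph they produce a third of the spectrum.

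To see that the antipodal graph attains Eq. (2), note that vertices with a common neighbor lie in an arc of length $2z\le N/2-z$, so they are not connected to each other. The connection arc of a vertex lying between two of them contains the intersection of their connection arcs and is contained in the union. Hence a Type-II orbit of positive degree is a run of consecutive vertices, and we can count consecutive pairs as in Ref. [3]. A pair at separation $s<2z$ contributes to $E_2(k)$ when three conditions hold: the gap between them is empty, the two arcs connected to just one of them are empty, and their shared arc contains $k$ vertices. These regions are disjoint and have total lengths $s$, $2s$ and $2z-s$. The product of the three probabilities is the integrand of Eq. (2).

A general space has no notion of consecutive vertices, so the upper bounds need a different argument. We divide space into cells according to the neighbors that a new vertex would have. We first show that these cells are no larger, in a convex sense, than on the circle. We then compare the number of cells that the vertices occupy with a function of the cell sizes.

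The geometric input is the following inequality. Let $V$ be $W$ or $1-W$, put $b=\int V(x,y)\,dy$, and write $V\phi(x)=\int V(x,y)\phi(y)\,dy$. If $0\le\phi\le1$ has mass $c=\int\phi\le N-b$, then
$$\int(V\phi-s)_+\,dx\le(b-s)(c-s)_+\qquad(0\le s\le b),\tag{4}$$
where $t_+=\max(t,0)$. For subsets of a group this is the Pollard-type strengthening of the Kneser–Kemperman inequality that Tao obtained by an argument of Ruzsa [9]. We repeat their argument in the form needed here.

Every such $\phi$ is a weak-$*$ limit of indicator functions of the same mass, and $V\phi$ converges pointwise along the sequence. It therefore suffices to treat $\phi=1_A$. Let $f(A)$ be the left side of Eq. (4), and let $F(c)$ be its supremum over sets of measure $c\in[0,N]$. The function $F$ is Lipschitz. Invariance and the convexity of $(\cdot-s)_+$ give
$$2f(A)\le f(A\cap gA)+f(A\cup gA).$$
The overlap $|A\cap gA|$ is continuous in $g$, equals $c$ at the identity, and has mean $c^2/N$. Since $G$ is connected, it takes every value in between. Hence $2F(c)\le F(c-\epsilon)+F(c+\epsilon)$ for $0<\epsilon\le c-c^2/N$, so $F$ is convex. It vanishes for $c\le s$. At $c_1=N-b+s$ we have $V1_A\ge s$ everywhere, so $F(c_1)=bc_1-sN=(b-s)(c_1-s)$. Convexity between $s$ and $c_1$ proves Eq. (4).

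Now let the vertices be at positions $x_i$. For each set $I$ of vertices define
$$\phi_I(x)=\prod_{i\in I}W(x,x_i)\prod_{i\notin I}\bigl[1-W(x,x_i)\bigr],\qquad c_I=\int\phi_I\,dx .$$
Here $\phi_I(x)$ is the probability that a vertex added at $x$ has neighbor set $I$, so $\sum_Ic_I=N$. We call $\phi_I$ a *cell*. If $I$ is nonempty then $c_I\le2z$. For $k\ge1$ and $0\le s\le2z$,
$$\Bigl\langle\sum_{|I|=k}(c_I-s)_+\Bigr\rangle\le Ne^{-2z-s}\,\frac{(2z-s)^k}{k!}.\tag{5}$$
To see this, write the left side as
$$\sum_{l\ge0}\frac{e^{-N}}{k!\,l!}\int\bigl(c_{\{1,\dots,k\}}-s\bigr)_+\,dx_1\cdots dx_{k+l}.$$
Integrate over $x_{k+l},\dots,x_2$ in turn using Eq. (4). Its hypotheses hold because every partial product contains the factor $W(x,x_1)$ and so has mass at most $2z\le N/2$. Each vertex outside $I$ gives a factor $N-2z-s$, and each of $x_2,\dots,x_k$ gives $2z-s$. The last integral is $N(2z-s)$. Summing over $l$ yields Eq. (5).

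The vertices that occupy the cells are also the ones that create them. To handle this dependence, give the vertices independent uniform labels in $[0,1]$. Let $\theta_I$ be the smallest label of a vertex whose neighborhood is $I$, with $\theta_I=\infty$ if there is none. We use open neighborhoods for Type II and closed neighborhoods for Type I. For any function $\chi_u(c)$ that is continuously differentiable in $u$ and has $\chi_0=0$,
$$\mathbf 1[\theta_I\le1]-\chi_1(c_I)=\mathbf 1[\theta_I\le1]\bigl[1-\chi_{1-\theta_I}(c_I)\bigr]-\int_0^1\mathbf 1[\theta_I>1-u]\,\partial_u\chi_u(c_I)\,du .\tag{6}$$
When summed over $I$, the first term on the right becomes a sum over the vertices that have the smallest label in their orbit. By the Mecke formula [10], its average is found by adding a vertex with position $x$ and label $1-u$ to the graph and integrating over $x$ and $u$.

For Type-II orbits take $\chi_u(c)=1-e^{-uc}$. The added vertex has neighbor set $J$ with probability $\phi_J(x)$. If $\theta_J>1-u$ in the original graph, then it has the smallest label in its orbit. Also, adding it can only decrease $c_J$. Its contribution, integrated over $x$, is therefore at least
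$$\mathbf 1[\theta_J>1-u]\,c_Je^{-uc_J}=\mathbf 1[\theta_J>1-u]\,\partial_u\chi_u(c_J).$$
So the right side of Eq. (6), summed over $|I|=k$, has nonnegative average. In other words, the expected number of distinct open neighborhoods of size $k$ is at least $\langle\sum_{|I|=k}(1-e^{-c_I})\rangle$. The expected number of vertices of degree $k$ is $\langle\sum_{|I|=k}c_I\rangle$. Subtracting,
$$E_2(k)\le\Bigl\langle\sum_{|I|=k}\bigl(c_I-1+e^{-c_I}\bigr)\Bigr\rangle=\int_0^{2z}e^{-s}\Bigl\langle\sum_{|I|=k}(c_I-s)_+\Bigr\rangle ds ,$$
and Eq. (5) gives Eq. (2).

For Type-I orbits we must also use the fact that their members are connected to each other. Take $\chi_u=1-\psi_u$, where
$$\psi_u(c)=\begin{cases}e^{-uc},&c\le z,\\ e^{-uz}\,[1-u(c-z)],&c\ge z.\end{cases}$$
This function is convex and decreasing in $c$. It is chosen so that, whenever $0\le\phi\le1$ has mass $c\le2z$,
$$\int\phi\,\psi_u(W\phi)\,dx\ge\partial_u\chi_u(c).\tag{7}$$
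For $c\le z$ this follows from $W\phi\le c$. For $c>z$, Eq. (4) with $s=z$ gives the Riesz–Sobolev type bound [11]
$$\int\phi\,W\phi\,dx\le zc+\int(W\phi-z)_+\,dx\le2zc-z^2 .$$
Since $\psi_u$ lies above its tangent at $z$, the left side of Eq. (7) is then at least $e^{-uz}[c-uz(c-z)]$, which equals $\partial_u\chi_u(c)$.

Suppose again that the added vertex $x$ has neighbor set $J$, which may now be empty. Its closed neighborhood is $J\cup\{x\}$, and the cell of this set in the enlarged graph has mass $W\phi_J(x)$. An old vertex belongs to the orbit of $x$ exactly when its closed neighborhood was $J$, because such a vertex lies in $J$ and is thus connected to $x$. The expected number of distinct closed neighborhoods is $N-T_1$. Summing Eq. (6) over nonempty $I$ therefore gives
$$\begin{aligned}N-T_1-\Bigl\langle\sum_{I\ne\emptyset}\chi_1(c_I)\Bigr\rangle={}&\Bigl\langle\int\phi_\emptyset\,\omega(W\phi_\emptyset)\,dx\Bigr\rangle\\&+\int_0^1\Bigl\langle\sum_{J\ne\emptyset}\mathbf 1[\theta_J>1-u]\Bigl(\int\phi_J\,\psi_u(W\phi_J)\,dx-\partial_u\chi_u(c_J)\Bigr)\Bigr\rangle du,\end{aligned}\tag{8}$$
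where $\omega=\int_0^1\psi_u\,du$. The second line is nonnegative by Eq. (7).

It remains to bound the term from $\phi_\emptyset$. Put $q=e^{-z}$ and $a(x,y)=\int W(x,w)W(w,y)\,dw$. For a Poisson process,
$$\langle\phi_\emptyset(x)\rangle=q^2,\qquad\langle\phi_\emptyset(x)\phi_\emptyset(y)\rangle=q^4e^{a(x,y)}.$$
Equation (4) with $\phi=W(x,\cdot)$ gives $\int(a-s)_+\,dy\le(2z-s)^2$. For $a\le2z$, Taylor's formula gives $e^a\le e^z+e^z(a-z)_++\int_z^{2z}(a-s)_+e^s\,ds$. Together these imply
$$\int W(x,y)\,e^{a(x,y)}\,dy\le2ze^z+z^2e^z+\int_z^{2z}(2z-s)^2e^s\,ds=2\left(e^{2z}-e^z\right).$$
So the mean of $W\phi_\emptyset$, weighted by $\phi_\emptyset$ over both space and the ensemble, is at most $2-2q$. Because $\omega$ is convex and decreasing, Jensen's inequality yields
$$\Bigl\langle\int\phi_\emptyset\,\omega(W\phi_\emptyset)\,dx\Bigr\rangle\ge Nq^2\,\omega(2-2q).\tag{9}$$
We also have $\langle\sum_{I\ne\emptyset}c_I\rangle=N(1-q^2)$ and $c-\chi_1(c)=\int_0^z(c-s)_+e^{-s}\,ds$. Combining Eqs. (5), (8) and (9),
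$$\begin{aligned}\frac{T_1}{N}&\le q^2+\int_0^z\bigl(e^{-3s}-q^2e^{-2s}\bigr)ds-q^2\omega(2-2q)\\&=\frac{1-q^3}{3}+q^2\Bigl[\frac{1+q^2}{2}-\omega(2-2q)\Bigr].\end{aligned}\tag{10}$$

To simplify the bracket, let $Y=\min(\xi_1,z)+\min(\xi_2,z)$, where $\xi_1$ and $\xi_2$ are independent exponential variables of mean one. Then $Y$ has mean $2-2q$ and variance $4q(\sinh z-z)$. Its density on $[0,z)$ is $ce^{-c}$, while $\Pr(Y\ge z)=(1+z)q$ and $\langle(Y-z)_+\rangle=zq$. The function $\omega$ equals $(1-e^{-c})/c$ up to $z$ and then continues along its tangent, so
$$\langle\omega(Y)\rangle=\int_0^z(1-e^{-c})e^{-c}\,dc+(1+z)q\,\omega(z)+zq\,\omega'(z)=\frac{1+q^2}{2}.$$
Since $\omega''\le1/3$, the bracket in Eq. (10) is at most one sixth of the variance of $Y$. This proves Eq. (1). For the numerical bound, Stirling's formula gives $e^{-3z}z^j/j!<3^{-j}/4$ for $j\ge3$. Summing over odd $j\ge3$, the second term of Eq. (1) is less than $\frac23\cdot\frac14\cdot\frac1{24}=\frac1{144}$.

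In the intensive limit we can identify all geometries that produce a finite fraction, and we can include more complicated motifs. Fix $X$, $W$ and an integer $B\ge2$, and let $N\to\infty$. Assume only that the edge density lies strictly between 0 and 1. Consider the group generated by the graph automorphisms that move at most $B$ vertices. Let $Q_B$ be the number of vertices minus the number of orbits of this group. This is the number of eigenvalues removed by the corresponding quotient, and $Q_2$ counts those due to simple orbits of both types.

Our third result is that *$\langle Q_B\rangle/N\to0$ unless, almost everywhere,*
$$W(x,y)=1_S\bigl(\pi(x)-\pi(y)\bigr).\tag{11}$$
*Here $\pi$ is an equivariant map from $X$ onto a circle $\mathbb R/\mathbb Z$ on which $G$ acts by rotations, and $S=-S$ is a union of $m$ arcs with disjoint closures and no rotational symmetry. In that case*
$$\lim_{N\to\infty}\frac{\langle Q_B\rangle}{N}=\frac1{2m+1}.\tag{12}$$
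A single symmetric arc is centered at $0$ or at $1/2$. The value $1/3$ is therefore reached only by the usual 1d RGG and the antipodal graph, possibly with additional coordinates that $W$ ignores.

To see this, let $\mu$ be the invariant probability measure on $X$ and put
$$d(x,y)=\int\bigl[W(x,w)+W(y,w)-2W(x,w)W(y,w)\bigr]\,d\mu(w).$$
The number of other vertices connected to exactly one of $x$ and $y$ is Poisson with mean $Nd(x,y)$. Call the pair *similar* if this number is at most $B$, which has probability at most $2^Be^{-Nd(x,y)/2}$. An automorphism that sends $x$ to $y$ must move every vertex that distinguishes them. Hence $Q_B$ is at most the number of similar pairs. For any base point $o\in X$, the expected number of these is at most
$$2^BN^2\int e^{-Nd(o,y)/2}\,d\mu(y).\tag{13}$$
If $0<W<1$ on a set of positive measure, then $d(o,y)\ge\int\min[W(o,w),1-W(o,w)]\,d\mu(w)>0$, and Eq. (13) tends to zero.

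Otherwise $d(x,y)$ is the $L^1$ distance between $W(x,\cdot)$ and $W(y,\cdot)$. The function $\rho(g)=d(o,go)$ is then continuous and subadditive on $G$. Its zero set $H$ is a closed subgroup containing the stabilizer of $o$, and $\rho$ is constant on cosets of $H$. Since $W$ is not almost everywhere constant, $H\ne G$, so $G/H$ is a compact connected manifold of dimension $n\ge1$.

Choose a complement to the Lie algebra of $H$, and $\eta>0$ such that $v\mapsto\exp(v)H$ is a chart on the ball $|v|<3\eta$ in this complement. Let $\rho_0>0$ be the minimum of $\rho$ outside the image of $|v|<\eta$. If $0<\rho(g)<\rho_0$, then $gH=\exp(v)H$ with $0<|v|<\eta$. Taking an integer $l$ with $\eta\le l|v|\le2\eta$ gives
$$\rho_0\le\rho(\exp(lv))\le l\rho(g),\qquad\text{so}\qquad|v|\le2\eta\rho(g)/\rho_0 .$$
Thus the set $\{\rho\le t\}$ has measure $O(t^n)$, and Eq. (13) is $O(N^{2-n})$. For $n\ge2$ it stays bounded.

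For $n=1$, the space $G/H$ is a circle, on which the compact connected group $G$ acts by rotations. Let $\pi:X\to G/H$ be the projection. Up to null sets, $W(x,\cdot)$ depends only on $\pi(x)$. Symmetry and invariance then give Eq. (11) for some measurable $S=-S$. The distance $d$ becomes $\delta(t)=|S\triangle(S+t)|$ with $t=\pi(x)-\pi(y)$, and it is positive for $t\ne0$. By subadditivity, $\delta(t)/t$ tends to its supremum as $t\downarrow0$. If the supremum is infinite, Eq. (13) is $o(N)$. If it is finite, $1_S$ has bounded variation, so $S$ is a finite union of arcs up to a null set.

In this last case, $0$ is not an endpoint of $S$, because $S=-S$. Choose $\epsilon>0$ so that $0$ and the $2m$ endpoints are more than $4\epsilon$ apart from each other. Outside an event of exponentially small probability, which contributes $o(N)$ to the averages, all similar pairs lie within distance $\epsilon$ on the circle.

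Now let $\sigma$ be an automorphism that moves at most $B$ vertices. So do its powers, and hence each cycle $O$ of $\sigma$ has diameter at most $\epsilon$. In particular $O$ is a clique or an independent set. For another cycle $O'$, the differences of positions between $O$ and $O'$ lie in an interval containing at most one endpoint of $S$. The neighbor sets in $O'$ of the vertices of $O$ are therefore nested. They have equal sizes, since $\sigma$ permutes them cyclically, so they coincide. Thus $O$ lies in a simple orbit, and $Q_B=Q_2$.

As a point moves along an arc of length at most $\epsilon$, its adjacency to any fixed vertex changes at most once. So a vertex lying between two members of a simple orbit also belongs to it, and $Q_2$ counts the consecutive pairs that share an orbit. For separation $s\le\epsilon$, this requires $2m+1$ disjoint arcs of length $s$ to be empty, namely the gap and one arc at each endpoint of $S$. Hence
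$$\langle Q_B\rangle=N^2\int_0^\epsilon e^{-(2m+1)Ns}\,ds+o(N),$$
which proves Eq. (12).

Neither connectedness nor uniformity can be dropped from these results. If the space consists of two circles and vertices are connected whenever they lie on the same one, the graph is a pair of cliques, and Type-I orbits produce all but two eigenvalues. The same graph arises on a single circle when the vertices are confined to two short, distant arcs.

Two questions remain open here. We do not know whether the second term of Eq. (1) can be removed; it comes entirely from our estimate for the cell $\phi_\emptyset$. Also, outside the intensive limit we have bounded the two types of orbit separately, and have not determined the maximum of their sum. All of our bounds concern eigenvalues due to symmetry, not integer eigenvalues that arise by other mechanisms.

In summary, the fraction one third found in Ref. [3] is the largest that either type of simple orbit can produce in homogeneous RGGs of diverging mean degree and edge density at most one half, and both types can reach it. At any mean degree in this class, merging all Type-I orbits leaves more than $(2/3-1/144)N$ vertices on average, which limits how far that quotient can simplify the dynamics of a spatial network.

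**References**

[1] B. D. MacArthur and R. J. Sánchez-García, Phys. Rev. E **80**, 026117 (2009).

[2] P. Blackwell, M. Edmondson-Jones, and J. Jordan, *Spectra of adjacency matrices of random geometric graphs*, preprint (2006).

[3] A. Nyberg, T. Gross, and K. E. Bassler, J. Complex Networks **3**, 543 (2015); arXiv:1412.1009.

[4] C. P. Dettmann and G. Knight, J. Complex Networks **6**, 95 (2018).

[5] L. Schaefer and B. Drossel, Phys. Rev. E **112**, 064307 (2025); arXiv:2603.29611 (2026).

[6] S. Haber, M. Mirabi, and S. Shelah, *First-order laws for random geometric graphs on the torus*, arXiv:2609.26230 (2026).

[7] C. P. Dettmann and O. Georgiou, Phys. Rev. E **93**, 032313 (2016).

[8] M. Kneser, Math. Z. **66**, 88 (1956); J. H. B. Kemperman, Fund. Math. **56**, 51 (1964).

[9] T. Tao, *An inverse theorem for an inequality of Kneser*, arXiv:1711.04337, Theorem 1.1 and Remark 2.2; I. Z. Ruzsa, Fund. Math. **140**, 247 (1992); J. M. Pollard, J. London Math. Soc. (2) **8**, 460 (1974).

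[10] G. Last and M. Penrose, *Lectures on the Poisson Process* (Cambridge University Press, 2017), Theorem 4.1. For a Poisson process $\Pi$ of intensity $\nu$, the formula states that $\langle\sum_{x\in\Pi}f(x,\Pi)\rangle=\int\langle f(x,\Pi\cup\{x\})\rangle\,d\nu(x)$.

[11] M. Christ and M. Iliopoulou, *Inequalities of Riesz–Sobolev type for compact connected Abelian groups*, Amer. J. Math. **144** (2022).
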